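# Starting values in functional single-index models: a Gaussian dichotomy for predictors with independent scores

Claude

*Autonomous unpublished manuscript*

**Abstract** Least-squares fits of the functional single-index model are usually computed by alternating between the link and the slopes, starting from a linear fit. Their theory assumes that the iteration ends near the truth. We study when it does, for bounded smooth links, sub-Gaussian errors and spline link estimates with bounded derivatives. For Gaussian predictors, descent from a linear fit on a slowly growing basis attains the usual optimal prediction rate up to a logarithm. This holds for every nonconstant link, even when the linear fit is pure noise. Among predictors with independent sub-Gaussian scores and regular densities, Gaussianity is also necessary: one non-Gaussian score makes local descent from the linear fit inconsistent for some slope and link. For sub-Gaussian predictors with regular densities, a number of random starts that does not grow with the sample size restores the rate with any prescribed probability below one. For Gaussian predictors and independent errors, we also give finite-sample simultaneous confidence bands for the spline approximations of the slopes, up to a common scale. They are valid whichever local minimum is returned.

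**Keywords** Single-index models · Functional data analysis · B splines · Nonconvex least squares · Characterization of normality · Confidence bands

## 1 Introduction

The functional linear model is the standard tool for regressing a scalar response on random curves. When linearity is in doubt, a common replacement is the functional single-index model (FSiM)
$$Y=g(U)+\varepsilon,\qquad U=\int_{\mathcal T}\beta(t)^{\mathrm T}\mathbf X(t)\,\mathrm dt, \tag{1}$$
where $\mathbf X=(X_1,\ldots,X_p)^{\mathrm T}$, and the link $g$ and the slopes $\beta=(\beta_1,\ldots,\beta_p)^{\mathrm T}$ are unknown. Chen et al. (2011) obtained a polynomial rate for a global least-squares minimizer, and Huang and Wang (2022) obtained optimal rates for the slope. Ma (2016) proposed B-spline estimators and simultaneous confidence bands.

The least-squares criterion is not convex. Following Carroll et al. (1997), Ma (2016) first fits a linear model and then updates the link and the slopes in turn. The accompanying theory requires a consistent initial value and a minimizer in a shrinking neighborhood of the truth, and the linear fit need not supply either. The numerical evidence is mixed. In the Gaussian simulations of Ma (2016), the linear start works even for a nearly symmetric link, where the linear fit itself is very poor. Ye and Hooker (2018) report results that depend on the starting value.

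Several earlier results bear on this question. Andresen and Spokoiny (2015) proved convergence of alternating procedures from a good initial value, found by grid search in finite dimensions. For Gaussian predictors, the linear fit estimates the direction of $\beta$ if $Eg'(U)\ne0$; see Brillinger (1983), Li and Duan (1989) and, for curves, Balasubramanian et al. (2022). For isotropic Gaussian vectors, Dudeja and Hsu (2018), Ben Arous et al. (2021) and Bietti et al. (2022) used Hermite expansions to analyze other links. The last paper shows that the population criterion has critical points only at the truth and orthogonal to it, and it is the closest precursor of our Theorem 1. Mousavi-Hosseini et al. (2023) showed that anisotropy can help. Zweig et al. (2023) treated spherical and nearly Gaussian vectors. Failures of descent methods have been constructed for specially chosen data or distributions (Auer et al. 1995; Yehudai and Shamir 2020).

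In this paper, we determine when the linear start works for predictors with independent principal component scores. Under the regularity conditions of Sects. 2 and 3, local descent from a coarse linear fit is consistent for all slopes and links if and only if the predictors are Gaussian. The main new step is necessity. It applies to every non-Gaussian law in this class, however close to Gaussian. A complex zero of one moment generating function creates a barrier in the criterion, and a small change of the link then places the linear fit on the wrong side of it.

We also give two remedies. Without Gaussianity or independence, all stationary points with prediction error below a fixed constant converge at the same nearly optimal rate, so a bounded number of random starts is enough. With Gaussianity, confidence bands can be made valid whether or not the algorithm succeeds. None of the results uses sample splitting or knowledge of the covariance operator.

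Section 2 gives a quantitative form of identifiability. Section 3 describes the algorithm and states the results. Section 4 discusses their limits, and the proofs are in the Appendix.

## 2 Model identifiability

Let $(Y_i,\mathbf X_i)$, $1\le i\le n$, be independent copies of $(Y,\mathbf X)$, where $\mathbf X$ is centered and mean-square continuous on a compact interval $\mathcal T$. Let $\mathcal H$ be the closed linear span of the variables $X_k(t)$ under the norm $\|V\|=(EV^2)^{1/2}$, and suppose that $\dim\mathcal H\ge2$. The standardized principal component scores $\xi_1,\xi_2,\ldots$ form an orthonormal basis of $\mathcal H$. We fix the scale by $\|U\|=1$ and assume the following.

(C1) $(E|V|^m)^{1/m}\le K\sqrt m\,\|V\|$ for all $V\in\mathcal H$ and $m\ge2$.

(C2) $|E\,\partial_2\Psi(V,W)|\le K\sup|\Psi|$ for all orthonormal $V,W\in\mathcal H$ and all bounded $\Psi\in C^1(\mathbb R^2)$ with bounded gradient.

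(C3) For an integer $s\ge2$, $g\in C^s(\mathbb R)$ and $\max_{0\le j\le s}\sup|g^{(j)}|\le M_0$. Moreover, $Eg'(U)^2>0$.

Condition (C2) says that two-dimensional projections have densities of uniformly bounded variation. Integration by parts shows that it holds for independent scores with uniformly bounded Fisher information. It also holds for log-concave predictors, because an isotropic log-concave planar density is unimodal along lines and has a universal exponential envelope. Gaussian processes and processes with independent uniform scores satisfy both (C1) and (C2).

These conditions identify the index up to sign. Let $V\in\mathcal H$ have correlation $\rho$ with $U$, and let $f$ have a bounded continuous derivative. Then
$$\|g(U)-f(V)\|\ge c_0(1-\rho^2)^{1/2}, \tag{2}$$
where $c_0>0$ depends only on $K$, $M_0$ and a positive lower bound for $Eg'(U)^2$.

To prove (2), assume that $w=(1-\rho^2)^{1/2}>0$. Write $U=\rho V/\|V\|+wW$ and $e=g(U)-f(V)$. For $a>0$, apply (C2) to $\Psi=\tanh\{e/(aw)\}g'(U)$, differentiating in $W$. Since $\tanh'(x)\ge1-x^2$, we obtain
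$$Eg'(U)^2\le aM_0(K+1)+M_0^2\|e\|^2/(aw)^2 .$$
The choice $a=Eg'(U)^2/\{2M_0(K+1)\}$ gives (2).

## 3 Estimation

Suppose that the curves are recorded on a common grid $\{t_j\}$. As in Ma (2016), we approximate $\beta_k(t)$ by a spline $\mathbf B(t)^{\mathrm T}\delta_k$. Let $\Phi$ stack the vectors $\sum_j(t_{j+1}-t_j)\mathbf B(t_j)X_k(t_j)$, $1\le k\le p$. The candidate indices form a subspace $\mathcal S_n=\{\Phi^{\mathrm T}\delta\}$ of $\mathcal H$, whose dimension we denote by $d$. The initial fit uses a nonrandom subspace $\mathcal S_n^0\subset\mathcal S_n$ of dimension $d_0$, for example the one given by a subset of the knots.

For the link, let $B$ be the centered cardinal B-spline of order $s+2$, and let $h$ be the knot spacing. Define $\mathcal F_n$ as the set of functions $f(v)=\sum_{r\in\mathbb Z}\lambda_rB(v/h-r)$ such that
$$\lambda_r=0\ \text{ if } |r|h>2\log n,\qquad \max_r|\Delta^j\lambda_r|\le Mh^j,\quad j=0,1,2, \tag{3}$$
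where $\Delta$ is the difference operator. There are $J\asymp h^{-1}\log n$ free coefficients.

Write $P_n$ for the sample average and $\|V\|_n^2=P_nV^2$. We minimize
$$L_n(f,V)=P_n\{Y-f(V)\}^2,\qquad f\in\mathcal F_n,\quad V\in\mathcal S_n,\quad \|V\|_n=1 .$$
This differs from the criterion of Ma (2016) in the normalization, in the bounds (3), and in having no monotonicity constraint. Fix $\Lambda>0$.

Step 0 (linear start). Regress $Y$ on $\mathcal S_n^0$ by least squares, and rescale the fit so that $\|V\|_n=1$.

Step I. Let $f$ minimize $L_n(\cdot,V)$ over $\mathcal F_n$. This is a convex quadratic program. Ties are broken by the smallest Euclidean norm of the coefficients.

Step II. Regress $\{Y-f(V)\}f'(V)$ on $\{W\in\mathcal S_n:P_n(VW)=0\}$. Call the fit $W$, and put $\nabla_n(f,V)=\|W\|_n$. If $\nabla_n(f,V)\le1/n$, stop. Otherwise replace $V$ by $(V+uW)/\|V+uW\|_n$, where $u$ is the largest of $\Lambda,\Lambda/2,\ldots$ that reduces $L_n$ by at least $u\|W\|_n^2$.

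Step III. Return to Step I.

As a function of $u$, the criterion in Step II has derivative $-2\|W\|_n^2$ at zero, and its second derivative is at most $C(1+\max_i|Y_i|)\|W\|_n^2$. Under (C4) below, the algorithm therefore stops after $O_p(n^2\log n)$ iterations.

Our results apply to other implementations as well. We call $(f,V)$ *stationary* if $f$ minimizes $L_n(\cdot,V)$ and $\nabla_n(f,V)\le1/n$. A *descent sequence* from $V_0$ is a sequence of pairs $(f_j,V_j)$ along which $L_n$ does not increase, with $f_0$ given by Step I. It is *$\Lambda$-local* if
$$\|V_{j+1}-V_j\|_n\le\Lambda\,\nabla_n(f_j,V_j)\quad\text{for all } j .$$
The algorithm above generates such a sequence. So does a monotone Gauss–Newton or quasi-Newton method with bounded step sizes and curvature matrices bounded below relative to $\|\cdot\|_n^2$.

Norms and expectations of fitted functions refer to a new observation, with the fit held fixed. Define
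$$\operatorname{Err}(f,V)=\|f(V)-g(U)\|+\min_\pm\|V\pm U\| ,$$
$$\tau_n=\{(d+J)\log n/n\}^{1/2}+h^s,\qquad a_n=\inf_{V\in\mathcal S_n}\|U-V\|,\qquad r_n=\tau_n+a_n .$$
We need two more conditions.

(C4) $E(\varepsilon\mid\mathbf X)=0$ and $E(|\varepsilon|^m\mid\mathbf X)^{1/m}\le K\sqrt m$ for $m\ge2$.

(C5) $\tau_n\to0$, and the distance from each fixed $V\in\mathcal H$ to $\mathcal S_n^0$ tends to zero. The bound $M$ is fixed and $M\ge C_sM_0$, where $C_s\ge1$ is a sufficiently large constant depending only on $s$.

**Proposition 1** *Under Conditions (C1)–(C5), there are constants $c_*,C>0$ such that, with probability approaching 1, every stationary pair satisfies either $\operatorname{Err}(f,V)\le Cr_n$ or $\|f(V)-g(U)\|>c_*$.*

**Remark** Suppose that $a_n=O(d^{-b})$. Taking $d\asymp n^{1/(2b+1)}$ and $h\asymp n^{-1/(2s+1)}$ gives
$$r_n=O\bigl[\{n^{-b/(2b+1)}+n^{-s/(2s+1)}\}\log n\bigr].$$
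Apart from the logarithm, these are the optimal rates for prediction in functional linear regression (Cai and Yuan 2012) and for univariate regression (Stone 1982).

For Gaussian predictors, let $H_l$ be the orthonormal Hermite polynomials and put $\gamma_l=E\{g(U)H_l(U)\}$. Let $\kappa$ be the smallest $l\ge1$ with $\gamma_l\ne0$, and let $\bar\kappa=\max(\kappa,2)$. When $\kappa\ge2$, as for any even link, the population linear fit is zero.

**Theorem 1** *Let $\mathbf X$ be Gaussian and assume (C3)–(C5). There is a constant $C$ such that the following hold with probability approaching 1.*

(i) *Every stationary pair satisfies either $\operatorname{Err}(f,V)\le Cr_n$ or $|\operatorname{corr}(U,V)|\le C\tau_n^{3/(4\bar\kappa-2)}$.*

(ii) *If $\kappa=1$, or if $d_0^{2\kappa-1}\tau_n^3\to0$, then every stationary pair reached by a descent sequence from the linear start satisfies $\operatorname{Err}(f,V)\le Cr_n$.*

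**Remark** If $d_0=n^{o(1)}$ and $\tau_n$ decays polynomially, part (ii) covers every link in (C3). If $\kappa\le2$, the full linear fit with $d_0=d$ can be used whenever $d\tau_n\to0$. This holds if $h^{-1}\ll d\ll\min(h^{-2},n^{1/3}/\log n)$, which is part of the knot conditions of Ma (2016). Under those conditions, the estimation noise in the linear fit is already a sufficient start for a symmetric unimodal link.

The next theorem is the converse.

**Theorem 2** *Assume (C1), (C2), (C4) and (C5). Suppose that the scores are independent and that at least one is not Gaussian. Then there are a slope $\beta$ and a constant $c>0$ with the following property. For each $\Lambda>0$, there is an infinitely differentiable link satisfying (C3) such that, with probability approaching 1, every $\Lambda$-local descent sequence from the linear start satisfies*
$$\inf_j\min_\pm\|V_j\pm U\|\ge c,\qquad \inf_j\|f_j(V_j)-g(U)\|\ge c .$$

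**Corollary 1** *Assume (C1), (C2), (C4) and (C5), with independent scores, $d_0=n^{o(1)}$ and $\tau_n=O(n^{-c})$ for some $c>0$. The output of Steps 0–III satisfies $\operatorname{Err}\to0$ in probability for all slopes and all links in (C3) if and only if $\mathbf X$ is Gaussian.*

**Remark** The barrier is easiest to see when the scores are uniform on $[-\sqrt3,\sqrt3]$ and $g(U)=\cos\{\pi(\xi_1+\xi_2)/\sqrt3\}$. An index that omits either score explains nothing. A continuous descent path that explains something therefore cannot change the sign of either coefficient. Theorem 2 shows that a barrier of this kind exists for every non-Gaussian law in the class. Its proof also shows that the trapped fits explain a nonvanishing amount of variance.

We next consider random starts. Let $\Pi$ be a fixed distribution of slopes with full support in $L_2(\mathcal T)^p$, under which the index is almost surely nonzero. A random start is obtained by drawing a slope from $\Pi$, approximating its index by an element of $\mathcal S_n$ with error tending to zero, and rescaling.

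**Theorem 3** *Assume (C1), (C2), (C4) and (C5).*

(i) *Under (C3), there are $\pi,C>0$ not depending on $n$ or $N$ with the following property. Descend to a stationary pair from each of $N$ independent random starts, and keep the pair with the smallest $L_n$. Then*
$$\liminf_{n\to\infty}P(\operatorname{Err}\le Cr_n)\ge1-(1-\pi)^N .$$

(ii) *Suppose that the scores are independent and that $\xi_1,\ldots,\xi_\ell$, $\ell\ge2$, share a non-Gaussian law. Suppose also that each pattern of nonzero signs of the first $\ell$ score coefficients has $\Pi$-probability $2^{-\ell}$. Then there are a slope, a link satisfying (C3) and $c>0$ for which the following event has probability at least $1-3\cdot2^{-\ell}-o(1)$: every descent sequence from the random start with steps $\|V_{j+1}-V_j\|_n\le c$ has $\inf_j\operatorname{Err}(f_j,V_j)\ge c$.*

Thus the number of starts need not grow with the sample size or the number of knots. For short-step methods and infinitely many independent scores with a common non-Gaussian law, no fixed number of sign-symmetric starts serves all slopes and links.

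Finally, we construct bands that do not presuppose convergence. Append to each $\Phi_i$ a further $d$ artificial independent $N(0,1)$ variables. Run the algorithm on all $2d$ variables, using all of them in Step 0, and call the fitted index $\widehat V$. Regress $\widehat V$ on $\Phi$ to obtain $\widehat\delta$, and set
$$\widehat s^{\,2}=\|\widehat V-\Phi^{\mathrm T}\widehat\delta\|_n^2/d,\qquad \widehat\Sigma=P_n\Phi\Phi^{\mathrm T}.$$
Define $\mathbf b_k(t)$ by $\mathbf b_k(t)^{\mathrm T}\delta=\mathbf B(t)^{\mathrm T}\delta_k$, and put
$$\widehat\beta_k(t)=\mathbf b_k(t)^{\mathrm T}\widehat\delta,\qquad \sigma_k^2(t)=\mathbf b_k(t)^{\mathrm T}\widehat\Sigma^{-1}\mathbf b_k(t).$$
For independent $N_1,N_2\sim N(0,I_d)$, let $Q(\alpha)$ be the $1-\alpha$ quantile, given $\widehat\Sigma$, of
$$\sup_{k,t}\frac{\sqrt d\,|\mathbf b_k(t)^{\mathrm T}\widehat\Sigma^{-1/2}N_1|}{\sigma_k(t)\,|N_2|}.$$
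Let $U_n=\Phi^{\mathrm T}\delta^*$ be the projection of $U$ on $\mathcal S_n$, and let $\beta_k^*(t)=\mathbf b_k(t)^{\mathrm T}\delta^*$.

**Theorem 4** *Let $\mathbf X$ be Gaussian and independent of $\varepsilon$, and let $g$ be any measurable function. Suppose that $\Phi$ has a nonsingular covariance matrix, $\delta^*\ne0$ and $2d\le n$. With probability at least $1-\alpha$, there is a real number $c$ such that*
$$|\widehat\beta_k(t)-c\beta_k^*(t)|\le Q(\alpha)\,\widehat s\,\sigma_k(t)\quad\text{for all } k \text{ and } t. \tag{4}$$
*The same holds for any algorithm whose vector of fitted indices lies in the column space of the augmented design and depends on the design only through that space.*

**Remark** The factor $c$ reflects the fact that only the direction of $\beta$ is identified. On the event (4), $\beta_k^*(t)\ne0$ wherever the band excludes zero, and the relative signs at all such points are correct. If Theorem 1(ii) applies to the augmented design, then $d\,\widehat s^{\,2}\le\min_\pm\|\widehat V\pm U_n\|_n^2=O_p(r_n^2)$. When $r_n^2=O(d\log n/n)$, the width is therefore within a factor $O_p(\sqrt{\log n})$ of that of the corresponding linear-model band.

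## 4 Discussion

For regular sub-Gaussian predictors with independent scores, local descent from a coarse linear start is justified for all links only under Gaussianity. Gaussian simulations therefore test the algorithm in the one case in this class where it cannot be trapped asymptotically. For other predictors, several starts should be used.

The results have limits. Necessity is proved only for independent scores and local methods. It does not cover an update that minimizes globally over the slopes, which is itself a nonconvex problem. The rates concern prediction norms and contain logarithmic factors, and the constants, including $\pi$, depend on the model. The bands cover the spline approximations $\beta_k^*$, so statements about $\beta_k$ need a separate bound on the approximation error. A characterization for dependent scores remains open.

## Appendix

Constants $c,C$ may depend on the model and on $M$, but not on $n$. Let $\mathcal G$ be the set of $C^2$ functions with $|f|,|f'|,|f''|\le M$. The derivative formula for B-splines gives $\mathcal F_n\subset\mathcal G$.

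We use two approximation facts. Let $\chi$ be a smooth cutoff that equals 1 on $[-1,1]$ and vanishes outside $[-3/2,3/2]$. Suppose that $\phi$ and its first $s$ derivatives are bounded by $2^sM_0$. Apply a local quasi-interpolant (de Boor 2001, Chap. XII) to $\phi(v)\chi(v/\log n)$. Its coefficients are fixed finite combinations of nearby function values, so they satisfy (3) under (C5). Its error on $|v|\le\log n$ is $O(h^s)$. By (C1), the resulting $\phi_n\in\mathcal F_n$ satisfies
$$\|\phi_n(V)-\phi(V)\|\le C\tau_n\qquad(V\in\mathcal H,\ \|V\|\le2). \tag{5}$$
Also, the coefficients $\lambda_r=(1-C/\log n)f(rh)\chi(rh/\log n)$ show that
$$\text{every } f\in\mathcal G \text{ is a bounded pointwise limit of functions } f_n\in\mathcal F_n. \tag{6}$$

Let $\mu=EY$. Define the explained variance and its sample version by
$$D(f,V)=\operatorname{Var}\{g(U)\}-\|g(U)-f(V)\|^2,\qquad D_n(f,V)=P_n(Y-\mu)^2-L_n(f,V).$$
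For $f\in\mathcal G$,
$$|D(f,V)-D(f,V')|\le4M^2\|V-V'\|. \tag{7}$$

**Lemma 1** *Assume (C1) and (C3)–(C5). With probability approaching 1, the following hold for all $V,W\in\mathcal S_n$ with $\|V\|\le2$, $\|W\|=1$, and all $f,f_1,f_2\in\mathcal F_n\cup\{\mu\}$. Here $R=Y-f(V)$ and $\phi=f_1-f_2$.*

(a) $|(P_n-E)VW|\le C\tau_n$.

(b) $|(P_n-E)R\phi(V)|\le C\{\tau_n\|\phi(V)\|+\tau_n^2\}$.

(c) $|(P_n-E)Rf'(V)W|\le C\tau_n$.

(d) *If $\mathbf X$ is Gaussian and $EVW=0$, the bound in* (c) *can be replaced by* $C\{\tau_n\|f'(V)\|+\tau_n^2\}$.

*Proof* Suppose that $E|T|^m\le m!\,C^mv^2$ for all integers $m\ge2$. Bernstein's inequality (Boucheron et al. 2013, Theorem 2.10) gives $|(P_n-E)T|\le C'(v\sqrt{x/n}+x/n)$ with probability at least $1-2e^{-x}$.

Since $E(|R|^m\mid\mathbf X)\le(C\sqrt m)^m$, the moment condition holds with $v=1$ in (a) and (c), and with $v=\|\phi(V)\|$ in (b). In (d), $V$ and $W$ are independent, so it holds with $v=\|f'(V)\|$.

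Express $V$ and $W$ in an orthonormal basis $Z$ of $\mathcal S_n$. Each parameter set contains an $n^{-5}$-net with at most $\exp\{C(d+J)\log n\}$ points. Take $x$ to be a large multiple of $(d+J)\log n$ and apply a union bound. With probability approaching 1, $\max_i(|Y_i|+|Z_i|)\le n$. Since $h^{-1}\le n$, passing to the nearest net point then changes $P_nT$, $ET$ and $v$ by $O(n^{-2})$. □

In the proofs of Proposition 1 and Theorems 1–3, we work on the event of Lemma 1. By (a), $\|V\|_n=1$ implies $\|V\|=1+O(\tau_n)$. The identity $(Y-\mu)^2-(Y-f)^2=(f-\mu)\{(Y-\mu)+(Y-f)\}$ and (b) give
$$|D_n(f,V)-D(f,V)|\le C\{\tau_n\|f(V)-\mu\|+\tau_n^2\}. \tag{8}$$
If $f$ minimizes $L_n(\cdot,V)$, convexity of $\mathcal F_n$ gives
$$P_n[R\{\tilde f(V)-f(V)\}]\le0\qquad(\tilde f\in\mathcal F_n). \tag{9}$$

**Lemma 2** *Under (C2), if $\phi/2\in\mathcal G$ and $V\in\mathcal H$ with $1/2\le\|V\|\le2$, then $E\phi'(V)^2\le C\|\phi(V)\|^{2/3}$.*

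*Proof* Apply (C2) to $\tanh\{\phi(V)/a\}\phi'(V)$, differentiating in $V/\|V\|$. As in Sect. 2, this gives $E\phi'(V)^2\le Ca+C\|\phi(V)\|^2/a^2$. Now minimize over $a>0$. □

*Proof of Proposition 1* Let $(f,V)$ be stationary. Since $\mathcal F_n$ is invariant under reflection, we may assume that $EUV\ge0$. Put $e=g(U)-f(V)$ and $t=\|e\|+r_n$, and suppose that $t\le1$.

By (2), $\|U-V\|\le Ct$, and hence $\|g(V)-f(V)\|\le Ct$. Lemma 2 and boundedness of the derivatives give
$$\{E(g'-f')(V)^4\}^{1/4}\le Ct^{1/6}.$$
Let $U_n$ be the projection of $U$ on $\mathcal S_n$, and put $W=U_n-VP_n(U_nV)$, so that $P_n(VW)=0$. By Lemma 1(a),
$$2P_n(U_nV)=1+\|U_n\|_n^2-\|U_n-V\|_n^2=2+O(r_n+t^2).$$
Thus $\|W-(U-V)\|\le C(r_n+t^2)$.

Take $g_n$ from (5), and set $T=g_n(V)-f(V)+f'(V)W$. Then
$$\begin{aligned}e-T={}&\{g(U)-g(V)-g'(V)(U-V)\}+(g-g_n)(V)\\&+(g'-f')(V)(U-V)+f'(V)(U-V-W).\end{aligned}$$
Condition (C1) and the preceding bounds give $\|e-T\|\le C(r_n+t^{7/6})$.

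By (9) and stationarity, $P_n(RT)\le\|W\|_n/n$. Lemma 1(b) and (c) then yield $E(eT)=E(RT)\le Cr_nt$. Since $\|e\|^2\le E(eT)+\|e\|\,\|e-T\|$, we obtain
$$t^2\le Cr_nt+Ct^{13/6}.$$
If $\|e\|\le c_*$, with $c_*$ small and $n$ large, the last term is at most $t^2/2$. Hence $t\le Cr_n$. □

*Proof of Theorem 1* Conditions (C1) and (C2) hold for Gaussian predictors. For a pair $(f,V)$, put $\nu=\|V\|$, $\bar V=V/\nu$ and $\rho=EU\bar V$. With $N\sim N(0,1)$,
$$G(v):=E(Y\mid V=v)=Eg\{\rho v/\nu+(1-\rho^2)^{1/2}N\}=\sum_l\gamma_l\rho^lH_l(v/\nu).$$
The derivatives of $G$ through order $s$ are bounded by $2^sM_0$, so (5) supplies an approximation $G_n$.

Suppose that $f$ minimizes $L_n(\cdot,V)$. By (9) and Lemma 1(b),
$$E\{(G-f)(V)(G_n-f)(V)\}\le C\{\tau_n\|(G_n-f)(V)\|+\tau_n^2\},$$
and therefore
$$\|f(V)-G(V)\|\le C\tau_n. \tag{10}$$
Write $f(V)=\sum_l(\gamma_l\rho^l+e_l)H_l(\bar V)$. Then $\sum e_l^2\le C\tau_n^2$. The bounds on first and second derivatives give $\sum l^2e_l^2\le C$ and $\sum l^2\gamma_l^2\le C$. By the Cauchy–Schwarz inequality,
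$$\|f'(V)\|\le C(|\rho|^\kappa+\tau_n^{1/2}), \tag{11}$$
$$\nu|Eg'(U)f'(V)|=\Bigl|\sum_{l\ge\kappa}l\gamma_l\rho^{l-1}(\gamma_l\rho^l+e_l)\Bigr|\ge\gamma_\kappa^2|\rho|^{2\kappa-1}-C|\rho|^{\kappa-1}\tau_n. \tag{12}$$

(i) Let $(f,V)$ be stationary, and put $w=\|U_n-\rho\bar V\|=(1-\rho^2-a_n^2)^{1/2}$. If $w>0$, let $W=(U_n-\rho\bar V)/w$. Then $W$ is independent of $V$ and $EUW=w$. Gaussian integration by parts gives
$$E\{Rf'(V)W\}=w\,Eg'(U)f'(V).$$
Stationarity gives $|P_n[Rf'(V)\{W-VP_n(VW)\}]|\le2/n$. Both $P_n(VW)$ and $P_n\{Rf'(V)V\}$ are $O(\tau_n)$, by Lemma 1 and (10). Hence $|P_n\{Rf'(V)W\}|\le C\tau_n^2$. Combining this with Lemma 1(d), (11) and (12), we get
$$w\{\gamma_\kappa^2|\rho|^{2\kappa-1}-C|\rho|^{\kappa-1}\tau_n\}\le C\tau_n(|\rho|^\kappa+\tau_n^{1/2}). \tag{13}$$
This also holds when $w=0$.

Suppose that $|\rho|\ge C_1\tau_n^{3/(4\bar\kappa-2)}$ for a large constant $C_1$. Then $|\rho|^\kappa\ge C_1\tau_n$ and $|\rho|^{2\kappa-1}\ge C_1\tau_n^{3/2}$, so (13) gives $w\le C/C_1$. Moreover,
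$$\|g(U)-G(V)\|^2=\sum_l\gamma_l^2(1-\rho^{2l})\le M_0^2(w^2+a_n^2).$$
By (10), $\|g(U)-f(V)\|\le c_*$ when $C_1$ and $n$ are large. Proposition 1 proves (i).

(ii) Let $Z$ be an orthonormal basis of $\mathcal S_n^0$, and put $\theta=E(UZ)$, $S=P_nZZ^{\mathrm T}$ and $\widehat m=P_n(YZ)$. Then $E(YZ)=\gamma_1\theta$ and $|\widehat m-\gamma_1\theta|=O_p(\sqrt{d_0/n})$. The operator norm of $S^{-1}-I$ is $O(\tau_n)$. The correlation of the linear start with $U$ is
$$\rho_0=\theta^{\mathrm T}S^{-1}\widehat m/|S^{-1}\widehat m| .$$
If $\kappa=1$, then $|\rho_0|\to1$ in probability.

If $\kappa\ge2$, then $\gamma_1=0$ and $\tau_n\sqrt{d_0}\to0$. Since $\|\theta^{\mathrm T}Z-U\|\to0$,
$$\sqrt n\,\theta^{\mathrm T}S^{-1}\widehat m=\sqrt n\,P_n(YU)+o_p(1).$$
The limit law is $N(0,EY^2U^2)$, which has no atom at zero. Hence $1/|\rho_0|=O_p(\sqrt{d_0})$.

In both cases, $|\rho_0|/\tau_n^{3/(4\bar\kappa-2)}\to\infty$ in probability. Put $F(\rho)=\sum_{l\ge1}\gamma_l^2\rho^{2l}$, so that $F(\rho)\asymp\rho^{2\kappa}$ on $[-1,1]$. When $f$ minimizes $L_n(\cdot,V)$, (8) and (10) give
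$$F(\rho)/2-C\tau_n^2\le D_n(f,V)\le2F(\rho)+C\tau_n^2 .$$
Now $F(\rho_0)/\tau_n^2\to\infty$ in probability, and $D_n$ does not decrease along a descent sequence. Every stationary pair reached therefore has $|\rho|\ge c|\rho_0|$, and (i) applies. □

For the next two proofs, let $\xi_{-j}$ denote all scores except $\xi_j$, and put $b_j(V)=EV\xi_j$. If $b_j(V)=0$, then $V$ is a function of $\xi_{-j}$, so for every $f$,
$$D(f,V)\le\operatorname{Var}[E\{g(U)\mid\xi_{-j}\}]. \tag{14}$$
Define
$$\Omega=\{V\in\mathcal H:\|V\|=1,\ b_1b_2<0\},\qquad \mathcal W=\{V\in\mathcal H:\|V\|=1,\ b_1b_2=0\}.$$

**Lemma 3** *Under the conditions of Theorem 2, relabel the scores so that $\xi_1$ is not Gaussian. There are $A>0$ and $g^\circ\in C_c^\infty(\mathbb R)$ with the following properties, where $U=(\xi_1+A\xi_2)/(1+A^2)^{1/2}$.*

(a) *The map $\mathcal L(\phi)=(E\phi(U)\xi_1,E\phi(U)\xi_2)$ sends $C_c^\infty(\mathbb R)$ onto $\mathbb R^2$, and $\mathcal L(g^\circ)=0$.*

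(b) *The link $g^\circ$ satisfies (C3) with $M_0/2$ in place of $M_0$.*

(c) *If $D^\circ$ is the explained variance for $g^\circ$, then $\bar D:=\sup_{\mathcal G\times\Omega}D^\circ>0$ and $\sup_{\mathcal G\times\mathcal W}D^\circ\le\bar D/4$.*

*Proof* By (C1), $\psi_j(z)=Ee^{z\xi_j}$ is entire of order at most two. If $\psi_1$ had no zero, Hadamard's factorization theorem would make it the exponential of a quadratic, and $\xi_1$ would be Gaussian. This is the classical step in Cramér's decomposition theorem. Hence $\psi_1(z)=0$ for some $z=x+iy$, necessarily with $y\ne0$. By (C2), the scores have densities.

Put $\omega_A=\psi_2(2Ax)^{1/2}$. Choose $\zeta\in\mathbb C$ with $|\zeta|=1$ and $\operatorname{Re}\{\zeta\psi_1'(z)\psi_2(Az)\}=0$, and let
$$m(U)=\omega_A^{-1}\operatorname{Re}\{\zeta e^{z(\xi_1+A\xi_2)}\}.$$
Then $E(m\mid\xi_{-1})=0$, $\mathcal L(m)=0$, and
$$\|E(m\mid\xi_{-2})\|\le\psi_1(2x)^{1/2}|\psi_2(Az)|/\omega_A\to0\quad\text{as } A\to\infty. \tag{15}$$
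For $x=0$, the limit follows from the Riemann–Lebesgue lemma. For $x\ne0$, take any $u$ with $p_u=P(x\xi_2>u)>0$. Then $|\psi_2(Az)|\le e^{Au}+p_u^{1/2}\omega_A$ and $e^{Au}/\omega_A\to0$. Since $\xi_2$ has no atoms, $p_u$ can be made arbitrarily small.

We next find an index in $\Omega$ that explains a fixed amount of variance. For $t>0$, let $\phi_t=\omega_A^{-1}\exp\{\bar z(A\xi_2-t\xi_1)\}$. Independence gives $E|\phi_t|^2=\psi_1(-2tx)$ and
$$2E(m\phi_t)=\zeta\,\psi_1(z-t\bar z)+\bar\zeta\,\omega_A^{-2}\psi_2(2A\bar z)\,\psi_1(\bar z-t\bar z). \tag{16}$$
The functions $t\mapsto\psi_1(z-t\bar z)$ and $t\mapsto\psi_1(\bar z-t\bar z)$ are linearly independent on $(0,\infty)$. Otherwise, analytic continuation would make $\psi_1(\cdot+2iy)$ a constant multiple of $\psi_1$. Then $e^{2iy\xi_1}$ would be almost surely constant, which is impossible for a continuous law.

We can thus choose $t_1,t_2>0$ at which the values of these two functions form an invertible matrix. This matrix does not depend on $A$, and the coefficient vector in (16) has norm at least one. Hence $\max_i|E(m\phi_{t_i})|$ is bounded below uniformly in $A$. It follows that for some $c_1>0$ and every $A$, there is $V^\circ\in\Omega$ with
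$$\|E(m\mid V^\circ)\|\ge c_1. \tag{17}$$

If $\mathcal L$ is not onto, then $E(w_1\xi_1+w_2\xi_2\mid U)=0$ for some $(w_1,w_2)\ne0$. This gives
$$w_1(\log\psi_1)'(u)+w_2(\log\psi_2)'(Au)=0$$
for real $u$. Comparing power series shows that $w_1=-Aw_2$, and that the $l$th cumulant of $\xi_1$ is $A^{l-2}$ times that of $\xi_2$. Since $\xi_1$ has a nonzero cumulant of some order $l\ge3$, this can hold for at most one $A>0$.

Fix a large $A$ for which $\mathcal L$ is onto and the left side of (15) is at most $c_1/4$. Choose $\phi^{(1)},\phi^{(2)}\in C_c^\infty$ that $\mathcal L$ maps to the coordinate vectors. Put $m_T(u)=m(u)\chi(u/T)$ and
$$g^\circ=m_T-\mathcal L_1(m_T)\phi^{(1)}-\mathcal L_2(m_T)\phi^{(2)} .$$
Then $\mathcal L(g^\circ)=0$. As $T\to\infty$, $g^\circ(U)\to m(U)$ in $L_2$, and the derivatives converge uniformly on compact sets. Since $m$ is analytic and nonconstant and $U$ has a density, $E(g^\circ)'(U)^2>0$ for large $T$.

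Approximate $E(m\mid V^\circ)$ by $f^\circ(V^\circ)$ with $f^\circ\in C_c^\infty$. Since $Em=0$, (14) and (17) give, for large $T$,
$$D^\circ(f^\circ,V^\circ)\ge c_1^2/2,\qquad D^\circ(f,V)\le c_1^2/8\quad\text{for all } f \text{ and all } V\in\mathcal W .$$
Finally, multiply $g^\circ$ and $f^\circ$ by the same small constant, so that (b) holds and $f^\circ\in\mathcal G$. Both bounds are multiplied by its square, which proves (c). □

*Proof of Theorem 2* Use the notation of Lemma 3. Let $0<\epsilon<\bar D/16$, to be chosen below.

We first place the linear start. Any $V\in\Omega$ can be written as $aV'+V''$, where $0<a\le1$, $V'\in\Omega\cap\operatorname{span}(\xi_1,\xi_2)$, and $V''$ is independent of $(\xi_1,\xi_2)$. If $f\in\mathcal G$, then $\tilde f(v)=Ef(av+V'')$ belongs to $\mathcal G$, and Jensen's inequality gives $D^\circ(\tilde f,V')\ge D^\circ(f,V)$. Hence there are $f^*\in\mathcal G$ and $V^*\in\Omega\cap\operatorname{span}(\xi_1,\xi_2)$ with $D^\circ(f^*,V^*)\ge\bar D-\epsilon$.

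Choose $\phi\in C_c^\infty$ with $\mathcal L(\phi)=(b_1(V^*),b_2(V^*))$, and let $g=g^\circ+\vartheta\phi$. Take $\vartheta>0$ so small that (C3) holds, $Eg'(U)^2\ge E(g^\circ)'(U)^2/2$, and $|D-D^\circ|\le\epsilon$ on $\mathcal G\times\mathcal H$.

The projection of $Y$ on $\mathcal H$ is now exactly $\vartheta V^*$. In an orthonormal basis $Z$ of $\mathcal S_n^0$, we have $|(P_n-E)YZ|=O_p(\sqrt{d_0/n})$. Together with Lemma 1(a) and (C5), this shows that the linear start satisfies $\|V_0-V^*\|\to0$ in probability.

Put $\bar V_j=V_j/\|V_j\|$. By (6)–(8), with probability approaching 1, $\bar V_0\in\Omega$ and every descent sequence satisfies
$$D(f_j,\bar V_j)\ge\bar D-4\epsilon\quad\text{for all } j. \tag{18}$$
On $\mathcal W$ we have $D\le\bar D/4+\epsilon$. By (7), every $\bar V_j$ is therefore at distance at least $c_2$ from $\mathcal W$, where $c_2>0$ does not depend on $\epsilon$.

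Suppose that $\bar V_j\in\Omega$, and let $W\in\mathcal H$ be a unit vector orthogonal to it. The function
$$u\mapsto D(f_j,\bar V_j\cos u+W\sin u)$$
has second derivative bounded in absolute value by a constant $C$ independent of $\epsilon$. For $|u|<c_2$, the index stays in $\Omega$, so the function is at most $\bar D+\epsilon$. Suppose that $\sqrt\epsilon<c_2$. Taking $u=\pm\sqrt\epsilon$ and using (18) bounds the derivative at zero:
$$|E[\{Y-f_j(\bar V_j)\}f_j'(\bar V_j)W]|\le C\sqrt\epsilon .$$

By Lemma 1(a), any $W\in\mathcal S_n$ with $\|W\|_n=1$ and $P_n(V_jW)=0$ is within $O(\tau_n)$ of such a unit vector. Lemma 1(c) then gives $\nabla_n(f_j,V_j)\le C(\sqrt\epsilon+\tau_n)$. For a $\Lambda$-local sequence,
$$\|\bar V_{j+1}-\bar V_j\|\le C\Lambda(\sqrt\epsilon+\tau_n).$$
Choose $\epsilon$ so that this is below $c_2$ for large $n$. The arc from $\bar V_j$ to $\bar V_{j+1}$ cannot meet $\mathcal W$, so $\bar V_{j+1}\in\Omega$. By induction, the whole sequence stays in $\Omega$.

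Every $V\in\Omega$ has $|EUV|\le\max(1,A)/(1+A^2)^{1/2}<1$. This proves the first bound of the theorem, and (2) gives the second. Neither constant depends on $\Lambda$. □

Corollary 1 follows from Theorems 1(ii) and 2.

*Proof of Theorem 3* (i) Let $\pi$ be the $\Pi$-probability that the standardized index is at distance less than $c_*/(2M_0)$ from $U$. Full support gives $\pi>0$. For such a start, (5) gives $\|g_n(V_0)-g(U)\|\le c_*/2+o_p(1)$. By (8), every pair whose criterion is at most $L_n(g_n,V_0)$ has prediction error below $c_*$, with probability approaching 1. Proposition 1 therefore applies to the selected pair whenever at least one start is of this kind.

(ii) Let $\psi$ be the common moment generating function. As in Lemma 3, it has a zero $z$, and we write $\psi(z+u)=\lambda u^r+O(u^{r+1})$ with $\lambda\ne0$. Put $U=\ell^{-1/2}\sum_{j\le\ell}\xi_j$ and $m(U)=\operatorname{Re}(\bar\lambda^\ell e^{z\sqrt\ell\,U})$. Then $E(m\mid\xi_{-j})=0$ for $j\le\ell$. If $b_1(V)\cdots b_\ell(V)\ne0$, then as real $u\to0$,
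$$E(me^{uV})=|\lambda|^{2\ell}u^{r\ell}\prod_{j\le\ell}b_j(V)^r\,\{1+o(1)\}.$$
So $E(m\mid V)\ne0$, and a small multiple of some $f\in C_c^\infty$ has positive explained variance.

There is thus $\eta>0$ such that, with $\Pi$-probability at least $1-2^{-\ell}$, some $f\in\mathcal G$ explains more than $4\eta$ at the standardized starting index. Replace $m$ by $m_T$ with $T$ large. The explained variance at those starts remains above $3\eta$. By (14), it is at most $\eta$ whenever $b_1\cdots b_\ell=0$. Let $g=am_T$, with $a\in(0,1]$ small enough for (C3).

By (6) and (8), descent sequences from those starts keep $D\ge2a^2\eta$, whereas $D\le a^2\eta$ on the hyperplanes $b_j=0$, $j\le\ell$. By (7), sufficiently short steps cannot change the sign pattern of $(b_1,\ldots,b_\ell)$. The signs are all equal with probability $2^{1-\ell}$. For every other pattern, $|\operatorname{corr}(U,V)|\le(1-1/\ell)^{1/2}$. This proves (ii). □

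*Proof of Theorem 4* Rotational invariance has been used in a similar way by Zhao et al. (2022) and, for single-index confidence sets, by Xu et al. (2026). Calibration by artificial predictors appears in Wu et al. (2007).

Write the augmented $n\times2d$ design as $\sqrt n\,OT$, with the artificial columns last. Here $O$ has orthonormal columns, and $T$ is upper triangular with positive diagonal and leading $d\times d$ block $T_1$. Then $O$ is uniformly distributed and independent of $T$, and $T_1^{\mathrm T}T_1=\widehat\Sigma$. We condition on $T$, and let $\theta=((T_1\delta^*)^{\mathrm T},0)^{\mathrm T}$.

Since $U-U_n$ is independent of the augmented predictors, the law of the response vector $\mathbf Y$ given $O$ depends only on $O\theta$. Hence $(OH,\mathbf Y)$ and $(O,\mathbf Y)$ have the same law for every orthogonal $H$ that fixes $\theta$.

Steps 0–III use the design only through its column space, which $H$ does not change. Write the fitted index vector as $\sqrt n\,O\widehat b$. It follows that $H^{\mathrm T}\widehat b$ has the same law as $\widehat b$. With $c=\theta^{\mathrm T}\widehat b/|\theta|^2$, the vector $\widehat b-c\theta$ is therefore spherically symmetric in $\theta^\perp$.

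The first $d$ coordinates of this vector are $T_1(\widehat\delta-c\delta^*)$, and the last $d$ have squared norm $d\,\widehat s^{\,2}$. If the vector is zero, (4) holds. Otherwise, its direction has the law of the direction of $(PN_1,N_2)$, where $P$ projects orthogonally to $T_1\delta^*$. Thus $T_1(\widehat\delta-c\delta^*)/\widehat s$ has the law of $\sqrt d\,PN_1/|N_2|$.

By Anderson's inequality (Anderson 1955), $PN_1$ gives every symmetric convex set at least as much probability as $N_1$ does. Apply this conditionally on $N_2$. Since $T_1^{-1}N_1\sim N(0,\widehat\Sigma^{-1})$, the definition of $Q(\alpha)$ gives (4). □
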